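\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\reff}[1]{{\rm(\ref{#1})}}

\title{Some wrong limits of a truncated cubic semi-Lagrangian scheme for the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Wrong limits of a truncated semi-Lagrangian scheme}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Warin proved that semi-Lagrangian schemes with truncated Lagrange interpolation converge when the mesh size $\Delta x$ is small compared to the time step $h$, and used them with much smaller time steps. For cubic Gauss Lobatto Legendre cells, we show that the theorem does not extend to $h=\Delta x^2/4$, even for $u_t=\frac12u_{xx}$. For a class of smooth, increasing, unbounded data containing $e^x$, the scheme is second order consistent along the solution and satisfies a maximum principle. It nevertheless converges to the solution of $u_t=\frac\kappa2u_{xx}$, with $\kappa=(183-5\sqrt5)/304\approx0.565$. The same happens for a bounded $C^4$ datum along a subsequence of meshes. We compute $\kappa$ for all symmetric cubic cells. On the same meshes, for a family of uniformly parabolic control problems, uniform convergence fails for every non constant bounded Lipschitz datum of class $C^6$.
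\end{abstract}

\section{Introduction}

We consider the one dimensional Hamilton-Jacobi-Bellman equation
\begin{equation}\label{hjb}
u_t-\min_{\sigma\in\Sigma}\tfrac12\sigma^2u_{xx}-\beta u_x=0\ \mbox{ in }(0,T]\times\R,\qquad u(0,\cdot)=g,
\end{equation}
where $\beta$ is a constant and $\Sigma\subset(0,\infty)$ is a compact interval. Its solution is the value of a problem in which the volatility is controlled. When $\Sigma$ is a point and $\beta=0$, it is the heat equation. A semi-Lagrangian scheme \cite{CF} averages the solution at the two feet $x+\beta h\pm\sigma\sqrt h$, where it has to be interpolated. Three groups of results bear on the choice of the interpolator.
\begin{itemize}
\item Linear interpolation gives a monotone scheme, covered by \cite{BS} and analyzed by Debrabant and Jakobsen \cite{DJ}. For solutions monotone in $x$, these authors also propose a limited cubic interpolator with $h$ of order $\Delta x^2$, and prove its consistency and stability.
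\item Warin \cite{W} truncates a high order interpolant to the range of the nodal values in each cell, a device also used in meteorology \cite{BeS}. For bounded Lipschitz data he obtains the error bound
\begin{equation}\label{warin}
C\,(h^{1/4}+\Delta x/h).
\end{equation}
He treats stationary problems in \cite{W2}. The condition $\Delta x=o(h)$ is also that of the recent convergence theorem of Basti and Camilli \cite{BC} for a CWENO interpolator.
\item Non monotone schemes may fail to converge \cite{O}. They may also select a wrong solution of a nonlinear equation with non smooth data \cite{PFV}, as non conservative schemes do at shocks \cite{HL}. For smooth solutions, linearly unstable stencils have been seen to degrade the accuracy of ENO schemes \cite{RM}. The linear stability of semi-Lagrangian advection is proved for centred Lagrange and spline interpolators in \cite{FM}, and studied for finite elements in \cite{FP}.
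\end{itemize}

The computations of \cite{W} lie far outside the range where \reff{warin} is useful. On the finest cubic mesh of the first test, $\Delta x/h\approx157$ and the feet move by up to $0.7\,\Delta x$. The results are good, and one may hope that the mesh condition can be removed, at least for linear uniformly parabolic equations with smooth monotone solutions. We show that it cannot be removed for the cubic Gauss Lobatto Legendre scheme, called LEGEND 3 in \cite{W}.

Take cubic cells with reference nodes $\pm1,\pm a$, the equation $u_t=\frac12u_{xx}$, and $h=\Delta x^2/4$. Let $g$ be a datum such as $e^x$ or $\sinh x$. The truncation does not act on the samples of the exact solution, and the consistency error is $O(\Delta x^2)$. Our main result, Theorem \ref{heat}, states that the scheme converges to the solution of $u_t=\frac\kappa2u_{xx}$, where
\begin{equation}\label{kappa}
\kappa=1-\frac{a^2(3-a-a^2)}{(1-a)^2(1+a)(2+a)}\ \mbox{ if }a<\tfrac12,\qquad \kappa=1\ \mbox{ if }a\ge\tfrac12 .
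\end{equation}
So $\kappa=89/112$ for equidistant nodes, and $\kappa=(183-5\sqrt5)/304$ for the Legendre value $a=1/\sqrt5$. The Chebyshev value $a=1/2$ is exactly the threshold. The failure persists for nearby mesh ratios. We know of no earlier example where a scheme that obeys a maximum principle, and is consistent along an analytic solution of the heat equation, converges to another function.

The cause is an unstable mode, excited by the fifth derivative of $g$. The truncation stops its growth at an amplitude of order $\Delta x$, so the mode itself disappears in the limit. From then on, however, the truncation acts in every cell at every second step, and this changes the diffusion coefficient.

Two further results hold for $a<1/2$. On the same meshes, if $\Sigma$ is a short interval just above $1$, uniform convergence fails for every non constant bounded Lipschitz datum of class $C^6$ (Theorem \ref{control}). For $\Delta x\le\sqrt h$, linear equations with constant coefficients produce errors of order $\min(1,\Delta x/h)$, when the coefficients and the Lipschitz datum may depend on the mesh (Theorem \ref{lower}).

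The paper is organized as follows. Section \ref{notation} defines the scheme. Section \ref{saturation} describes the instability and the cycle in which it ends. Section \ref{limits} contains the three theorems, and the appendix a stability estimate of classical type.

\section{Notation and discretization}\label{notation}

We fix $a\in(0,1)$ and set $\Delta=\Delta x/2$. The cells are the intervals $[j\Delta x,(j+1)\Delta x]$. The cell of centre $\bar x$ carries the nodes $\bar x\pm\Delta$ and $\bar x\pm a\Delta$. For a function $U$ on the nodes, $IU$ is its piecewise cubic interpolant. On each cell, $\hat IU$ is the projection of $IU$ on the interval between the smallest and the largest of the four nodal values. The scheme is $U^0=g$ and
\begin{equation}\label{scheme}
U^{n+1}(x)=\min_{\sigma\in\Sigma}\ \frac12\sum_\pm\hat IU^n(x+\beta h\pm\sigma\sqrt h).
\end{equation}
This is the scheme of \cite{W} with truncation tolerance zero, the value used in all the tests there.

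It obeys a local maximum principle: a new value lies in the range of the old values in the cells containing the feet. One step is Lipschitz in the maximum norm, with the Lebesgue constant $\Lambda$ of the nodes. It commutes with the addition of constants and with multiplication by positive constants.

We denote by $H_t$ the convolution with the centred Gaussian of variance $t$. The class $\cA_j$ consists of the $g\in C^j(\R)$ such that $g'>0$ and $g^{(i)}/g'$ is bounded for $2\le i\le j$. For $g\in\cA_4$, bounded $t$ and $1\le i\le4$, we have
\begin{equation}\label{weight}
g'(x+x')\le e^{K|x'|}g'(x),\qquad |\partial_x^iH_tg|\le Cg',\qquad \partial_xH_tg\ge g'/C .
\end{equation}
Constants $c,C>0$ may change between lines and never depend on the mesh.

We often use the variable $y$, measured in units of $\Delta$ from the centre of some cell. We write $y=\bar y+\zeta$, where $\bar y\in2\mathbf Z$ is the centre of the cell containing $y$. Set
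\begin{gather*}
b=1-a,\qquad \nu=\frac1{1-a^2},\qquad \phi=\frac{1-a}{1+a},\qquad \rho=\frac{2-a}{1+a},\\
\gamma=\rho-1=b-\rho a,\qquad \theta=\nu\phi=(1+a)^{-2}.
\end{gather*}
Note that $\rho>1$ exactly when $a<1/2$. The periodic functions $\chi=\nu(1-\zeta^2)$ and $\psi=\zeta\chi/a$ satisfy $\chi(a)=\psi(a)=1$, $\chi(b)=\nu-\phi$ and $\psi(b)=\rho$. On each cell we write
\[
IU=m+s\zeta+k\chi+z\psi,\qquad W=W[U]=(s,k,z).
\]
The end values are $m\pm s$ and the interior values are $m+k\pm(as+z)$. The sequence $W$ determines $U$ up to a constant. If $W$ is close to $(1,0,0)$ on a cell, up to a positive factor, the cubic is increasing there and is not truncated.

A linear scheme with a finite stencil, which preserves constants and commutes with translations by cells, also acts on $W$ with a finite stencil. Its actions on the nodal values and on $W$ define two $3\times3$ symbols on the waves $e^{i\xi\bar y}$, $|\xi|\le\pi/2$. These symbols are similar for $\xi\ne0$, so they have the same eigenvalues for all $\xi$.

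\section{Instability and saturation}\label{saturation}

In this section $h=\Delta^2$ and $\beta=0$, so the feet of a node $y$ are $y\pm\sigma$. The control set is
\begin{equation}\label{sigma}
\Sigma=\{\sigma\},\ |\sigma-1|\le\eps_0,\quad\mbox{or}\quad\Sigma=[1+\eps_1,1+\eps_2],\ 0<\eps_1<\eps_2\le\eps_0.
\end{equation}
The number $\eps_0>0$ depends only on $a$ and will be reduced finitely many times. We denote by $\cL_\sigma$ one step with control $\sigma$ and without truncation.

Every node has the form $\bar y+1+\zeta$ with $\zeta\in\{-b,0,b\}$. For $\sigma=1+\eps$, its feet have the local coordinate $\zeta-\eps$ in the cell $\bar y$, and $\zeta+\eps$ in the cell $\bar y+2$. On sequences indexed by cells, define
\[
(Af)_j=\tfrac14(f_{j-1}+2f_j+f_{j+1}),\qquad (Bf)_j=\tfrac14(f_{j+1}-f_{j-1}).
\]
The symbol of $A$ is $\tau=\cos^2\xi$. That of $B$ is imaginary, with square $-\tau(1-\tau)$.

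Let $\Sigma=\{1\}$, and suppose that in each cell the reconstructed values are $m+\nu k$ at $\zeta=0$ and $m+e\pm o$ at $\zeta=\pm b$. Since $Bm=As$, one step gives
\begin{equation}\label{step}
s'=As+\nu Bk,\qquad k'=A(e-\nu k)-Bo,\qquad as'+z'=A(s-o)+Be .
\end{equation}

\subsection{The scheme without truncation}

\begin{proposition}\label{spectrum}
For every $a\in(0,1)$, the symbol of $\cL_1$ acting on $W$ is conjugate, by a constant matrix, to a Hermitian matrix $M(\xi)$ with spectrum in $[-\bar\rho,1]$, where $\bar\rho=\max(1,\rho)$.
\end{proposition}

\begin{proof}
Here $e=(\nu-\phi)k$ and $o=bs+\rho z$, so \reff{step} is the matrix
\[
\begin{pmatrix}A&\nu B&0\\-bB&-\phi A&-\rho B\\0&\nu abB&-\rho A\end{pmatrix}.
\]
A constant diagonal conjugation makes its symbol Hermitian. The off diagonal entries then have squared moduli $\tau(1-\tau)/(1+a)$ and $a\rho\tau(1-\tau)/(1+a)$.

For $0<\tau<1$, the first and last diagonal entries of $1-M$ and of $\bar\rho+M$ are positive. Eliminating them leaves the Schur complements
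\begin{align*}
1+\phi\tau-\frac{\tau}{1+a}-\frac{a\rho\tau(1-\tau)}{(1+a)(1+\rho\tau)}&\ge1-\frac{2a}{1+a},\\
\bar\rho-\phi\tau-\frac{\tau(1-\tau)}{(1+a)(\bar\rho+\tau)}-\frac{a\rho\tau(1-\tau)}{(1+a)(\bar\rho-\rho\tau)}&\ge1-\frac{\tau(2-\tau)}{1+a}.
\end{align*}
Both are positive. The cases $\tau=0,1$ follow by continuity. \qed
\end{proof}

In the rest of this section $a<1/2$. For a cubic $P$ we have
\begin{equation}\label{cubic}
\tfrac12\big(P(\zeta-\eps)+P(\zeta+\eps)\big)=P(\zeta)+\tfrac12\eps^2P''(\zeta).
\end{equation}
Hence $\cL_\sigma\chi=\mbox{const}-\phi\chi$ and $\cL_\sigma\psi=-\rho_\sigma\psi$, with $\rho_\sigma=\rho+O(\eps_0^2)$. The mode $\psi$ is therefore unstable. The next result bounds the growth of any perturbation, and shows how smooth data excite $\psi$.

\begin{proposition}\label{seed}
Let $\delta>0$. If $\eps_0$ is small enough, the following holds.

(i) The map formed by $n$ steps of \reff{scheme} without truncation has a Lipschitz constant at most $C\rho^{(1+\delta)n}$ in the maximum norm.

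(ii) For $|\sigma-1|\le\eps_0$ there is $c_\sigma\ne0$ such that the functions $\cL_\sigma^ny^j$, $j\le4$, and $\cL_\sigma^ny^5-c_\sigma(-\rho_\sigma)^n\psi$ are bounded by $C(1+n+|y|)^C$.
\end{proposition}

\begin{proof}
(i) The nodal symbol of $\cL_1$ has spectral radius at most $\rho$. By Cauchy's formula its $n$-th power is $O(\rho^{(1+\delta/3)n})$, uniformly in $\xi$. The kernel of $\cL_1^n$ has $O(n)$ non zero terms, so its operator norm is $O(\rho^{(1+\delta/2)n})$. One step without truncation differs from $\cL_1$ by a map with Lipschitz constant $O(\eps_0)$. Duhamel's formula and the discrete Gronwall lemma give the claim.

(ii) With $\omega(\zeta)=(\zeta^2-1)(\zeta^2-a^2)$ we have
\[
Iy^4=y^4-\omega(\zeta),\qquad Iy^5=y^5-(5\bar y+\zeta)\omega(\zeta).
\]
On the nodes, a periodic function is a combination of $1,\chi,\psi$, and an even one is a combination of $1,\chi$. It follows that $\cL_\sigma$ preserves the space with basis
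\[
1,\ y,\ y^2,\ y^3,\ \psi,\ \chi,\ \bar y\chi,\ y^4,\ y^5 .
\]
Its matrix is triangular, with diagonal $1,1,1,1,-\rho_\sigma,-\phi,-\phi,1,1$.

Let $\Pi$ be the left eigenvector for the simple eigenvalue $-\rho_\sigma$, normalized by $\Pi\psi=1$. On $\ker\Pi$ the powers of $\cL_\sigma$ grow at most polynomially. This kernel contains the span of $1,\dots,y^4,\chi$, which is invariant by parity and does not carry the eigenvalue $-\rho_\sigma$.

It remains to show that $c_\sigma=\Pi y^5$ is not zero. By continuity we may take $\sigma=1$. Evaluating at the nodes gives
\begin{align*}
\cL_1(\bar y\chi)&=\nu y-\phi\,\bar y\chi+\nu ab\,\psi,\\
\cL_1y^5&=y^5+10y^3+5(1-\omega(0))y-5\big(\omega(b)-\omega(0)\big)\bar y\chi\\
&\qquad-\big((5-b)\omega(b)-5a\omega(0)\big)\psi .
\end{align*}
The first identity gives $\Pi(\bar y\chi)=-\nu ab/(\rho-\phi)=-a$. The second then gives $c_1=4b\,\omega(b)/(1+\rho)$, which is not zero because $a<b<1$. \qed
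\end{proof}

\subsection{A cycle of period two}

The scheme preserves the functions of the form $y+\mbox{periodic}$, for which $W=(1,k,z)$ is the same in all cells. It acts on $(k,z)$ by a continuous map $F$. As $\eps_0\to0$, this map tends locally uniformly to the map $F_0$ associated with $\Sigma=\{1\}$.

Let $k=0$ and $-a\le z\le\rho a$. Then $0\le a+z\le3a/(1+a)<1$, so the extreme values of a cell are its end values $m\pm1$. Moreover $b+\rho z\ge\gamma>0$. Formula \reff{step} applies with $e=0$ and $o=\min(1,b+\rho z)$, and gives
\begin{equation}\label{F0}
F_0(0,z)=\big(0,\max(-a,-\rho z)\big).
\end{equation}
Every non zero $z$ in this range thus reaches the cycle $\{\rho a,-a\}$ in finitely many steps.

\begin{proposition}\label{cycle}
There is a neighbourhood $\mathcal N$ of $(0,\rho a)$ such that, for $\eps_0$ small, $F^2$ is a contraction of $\mathcal N$. Let $(k^*,z^*)$ be its fixed point and $w^*=(1,k^*,z^*)$.

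There are $r_0>0$ and a linear scheme $\cG$, both depending on $\Sigma$, with the following property. If $|W-pw^*|\le r_0p$ on five consecutive cells for some $p>0$, then two steps of \reff{scheme} coincide with $\cG$ on the middle cell.

If $\Sigma$ is not a point, two steps add a constant $v>0$ to a function with $W\equiv w^*$.
\end{proposition}

\begin{proof}
Since $b+\rho^2a>1$ and $0<\gamma<1$, the truncation is decided by strict inequalities along the cycle. For $W$ near $(1,0,\rho a)$, the values at the feet near $\pm b$ are replaced by $m\pm s$, and those near $0$ are not truncated. For $W$ near $(1,0,-a)$, no value at a foot is truncated.

Near these two states, $F_0(k,z)$ equals $(-\nu k,-a)$ and $(-\phi k,-\rho z)$ respectively. So $F_0^2(k,z)=(\theta k,\rho a)$ near $(0,\rho a)$. By \reff{cubic}, $F-F_0$ and its Lipschitz constant are $O(\eps_0^2)$ near both states. This proves the first claim, and also the second when $\Sigma$ is a point.

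Now let $\Sigma=[1+\eps_1,1+\eps_2]$, and write $F(k^*,z^*)=(\tilde k,-a)$. The cubic of a cell has $P''(\zeta)=-2\nu k-6\nu z\zeta/a$. In the first step both interior values become $m$. The end values rise by $\nu(1-\eps^2)k^*$, for some $\eps\in[\eps_1,\eps_2]$, and this rise equals $-\tilde k$.

In the second step $P''(\pm b)=-2\nu\tilde k\pm6\nu b$, so the minimum selects $\eps_1$ at $\zeta=b$ and $\eps_2$ at $\zeta=-b$. The end values rise by $(\nu+O(\eps_0^2))\tilde k$. We obtain
\[
\tilde k=-\big(\nu+O(\eps_0^2)\big)k^*,\qquad
k^*=-\big(\phi+O(\eps_0^2)\big)\tilde k-\tfrac32\nu b\,(\eps_2^2-\eps_1^2).
\]
As $\nu\phi<1$, this gives $k^*<0<\tilde k$. The total rise is $v=(\nu-1+O(\eps_0^2))\tilde k>0$.

At each node and each of the two steps, there are now two possibilities. Either both values are replaced by end values for all controls, or the quantity to be minimized has the derivative $\eps P''(\zeta)\ne0$ on all of $\Sigma$. Both situations persist under small changes of $W$. Near the cycle, the truncations and the controls can therefore be frozen, and this defines $\cG$. \qed
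\end{proof}

The wrong diffusion coefficient is read on the symbol of $\cG$.

\begin{proposition}\label{symbol}
For $\eps_0$ small, the eigenvalues of the symbol of $\cG$ lie in the open unit disc, except for a simple eigenvalue $1$ at $\xi=0$. Its branch satisfies
\begin{equation}\label{branch}
\log\lambda(\xi)=i\mu\xi-\kappa\xi^2+O(\xi^3),\qquad \mu\in\R,\quad\kappa>0 .
\end{equation}
If $\Sigma=\{\sigma\}$, then $\mu=0$ and $\kappa=\kappa(\sigma)$ is continuous in $\sigma$. Moreover $\kappa(\sigma)<\sigma^2$, and $\kappa(1)$ is given by \reff{kappa}.
\end{proposition}

\begin{proof}
First take $\Sigma=\{1\}$. The first step is \reff{step} with $e=0$ and $o=s$. It does not involve $z$, and it gives $z'=-as'$. In the second step we thus have $o=\gamma s'$. The eigenvalues of $\cG$ are therefore $0$ and those of
\[
\begin{pmatrix}A&\nu B\\-\gamma B&-\phi A\end{pmatrix}
\begin{pmatrix}A&\nu B\\-B&-\nu A\end{pmatrix}.
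\]
The trace and determinant of this product are
\[
\mathrm{tr}=(1+\theta)\tau^2+\nu\rho\,\tau(1-\tau),\qquad \det=\tau^2\big(\theta\tau+\nu^2\gamma(1-\tau)\big).
\]
They satisfy
\begin{equation}\label{jury}
1-\mathrm{tr}+\det=(1-\tau)Q(\tau),\qquad Q(\tau)=1-(\nu\rho-1)\tau-(\theta-\nu^2\gamma)\tau^2 .
\end{equation}
We have $0<\nu^2\gamma<\theta$, the second inequality being $1-2a<(1-a)(1-a^2)$. So $0\le\det\le\theta$, and $Q$ decreases on $[0,1]$. Furthermore
\[
\frac{Q(1)}{1-\theta}=1-\frac{(\nu-1)(1-\nu\gamma)}{1-\theta}
=\frac{(1-2a)(2+3a)+2a^3+2a^4}{(1-a)^2(1+a)(2+a)} .
\]
This is the number in \reff{kappa}, and it lies in $(0,1)$.

For $\tau<1$ we obtain $0\le\mathrm{tr}<1+\det$ and $0\le\det<1$, so both eigenvalues lie in the open unit disc. For $\tau=1$ they are $1$ and $\theta$. The left side of \reff{jury} is $(1-\lambda)(1-\lambda_2)$, where $\lambda_2$ is the other eigenvalue. Since $1-\tau=\sin^2\xi$, we get \reff{branch} with $\mu=0$ and $\kappa=Q(1)/(1-\theta)$.

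For a general $\Sigma$, the coefficients of $\cG$ are real and differ from the previous ones by $O(\eps_0)$. The eigenvalue $1$ at $\xi=0$ remains, because constants are preserved. As $\eps_0\to0$, its branch converges uniformly on a fixed complex disc. This gives \reff{branch} with a uniform remainder and with $\kappa$ close to $\kappa(1)$. The remaining spectral bounds follow by compactness. When $\Sigma$ is a point, $\cG$ commutes with the reflection $y\mapsto-y$, so $\lambda$ is even and $\mu=0$. \qed
\end{proof}

\subsection{From smooth data to the cycle}

Let $\ell=\log(1/\Delta)$. We write $\tilde O(X)$ for $O(\ell^CX)$. The next statement is uniform in the cell centre $x_0$, which ranges over an interval $J$, bounded or not.

\begin{proposition}\label{onset}
Let $\eps_0$ be small. For each $x_0$, let $p=p(x_0)>0$ and $V^n(y)=U^n(x_0+\Delta y)/(p\Delta)$. Suppose that at the nodes $|y|\le\ell^2$,
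\begin{equation}\label{data}
V^0=\mathrm{const}+y+\sum_{j=2}^5\alpha_j\Delta^{j-1}y^j+\alpha\Delta^4\psi+\tilde O(\Delta^5),
\end{equation}
where $\alpha_j$ and $\alpha$ are $\tilde O(1)$. If $\Sigma$ is not a point, suppose that $\alpha_2$ has one sign on $J$ and is bounded away from zero, and let $\sigma$ minimize $\alpha_2\sigma^2$ on $\Sigma$. Suppose finally that $\Gamma=c_\sigma\alpha_5+\alpha$ has one sign on $J$ and that $1/\Gamma=\tilde O(1)$.

Then there is $n_1=O(\ell)$, independent of $x_0$, such that $W[U^{n_1}]=p\Delta\,(w^*+o(1))$ on the cell $x_0$ as $\Delta\to0$.
\end{proposition}

\begin{proof}
Fix $\eta\in(0,a/4)$ so that no truncation occurs in a cell where $|W-(1,0,0)|_\infty\le5\eta$. By \reff{F0}, a fixed even iterate of $F_0$ sends $\{0\}\times[\eta,4\eta]$ to $(0,\rho a)$. For small $\delta$ and $\eps_0$, the same iterate of $F$ sends $[-\delta,\delta]\times[\eta,4\eta]$ into $\mathcal N$. We fix such a $\delta$, with
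\[
\delta\le1/50,\qquad \rho^{1+\delta}<2,\qquad \Lambda^{12\delta}<\rho^{1/3}.
\]
We then take $\eps_0$ small, in particular so that $\rho^{1-\delta}\le\rho_\sigma\le\rho^{1+\delta}$.

Set $N=\ell/\log\rho$, so that $\rho^N=1/\Delta$. All estimates below hold on the window $|y|\le\ell^2$, reduced by one cell on each side at each step. We make only $O(\ell)$ steps, so the window always contains the central cell.

\emph{Step 1: linear growth.} Let $n\le n_a=\lfloor5N/2\rfloor$ and $z_n=\Gamma\Delta^4(-\rho_\sigma)^n$. We apply Proposition \ref{seed} (ii) to the monomials in \reff{data}, and (i) to the remainder. This gives
\begin{equation}\label{linear}
\cL_\sigma^nV^0=\mathrm{const}+y+\alpha_2\Delta y^2+z_n\psi+\tilde O(\Delta^2),\qquad z_n=o(\Delta).
\end{equation}
No truncation acts on this function. If $\Sigma$ is not a point, the derivative of the minimized quantity at a control $\sigma'$ is $2\alpha_2\Delta\sigma'+o(\Delta)$, so $\sigma$ is optimal. By induction, $V^n=\cL_\sigma^nV^0$ for $n\le n_a$.

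\emph{Step 2: growth up to the size $\eta$.} For $n\ge n_a$, let $\bar V^n$ evolve without truncation, starting from \reff{linear} with its remainder removed. Quadratics are interpolated exactly, so
\[
\bar V^n=\mathrm{const}+y+\alpha_2\Delta y^2+k_n\chi+z_n\psi,\qquad k_{n_a}=0 .
\]
The map from $(k_n,z_n)$ to $(k_{n+1},z_{n+1})$ fixes the origin. By \reff{cubic}, it differs from $(k,z)\mapsto(-\phi k,-\rho z)$ by a map with Lipschitz constant $O(\eps_0^2)$, whatever the value of $\alpha_2\Delta$. For small $\eps_0$ we get by induction
\[
|k_n|\le\delta|z_n|,\qquad \rho^{1-\delta}\le-z_{n+1}/z_n\le\rho^{1+\delta}.
\]

Let $n_b$ be the first index with $z_n\ge\eta$. Then $|z_n|\le4\eta$ for $n\le n_b$, and $|n_b-4N|\le5\delta N$ for small $\Delta$. The parity of $n_b$ is fixed by the sign of $\Gamma$, so it does not depend on $x_0$. For $n_a\le n\le n_b$, as long as no truncation has acted, Proposition \ref{seed} (i) gives
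\[
V^n-\bar V^n=\tilde O\big(\Delta^{2-(1+\delta)(3/2+5\delta)}\big)=O(\Delta^{1/3}).
\]
By the choice of $\eta$ and induction, no truncation acts before $n_b$.

\emph{Step 3: saturation.} Let $n_1$ be the first integer above $(4+6\delta)N$ with the parity of $n_b$. Then $n_1-n_b$ is even and lies in $[\delta N,12\delta N]$. Up to $O(\Delta^{1/3})$, the function $V^{n_b}$ equals $\mathrm{const}+y+k_{n_b}\chi+z_{n_b}\psi$. The Lipschitz bound for the truncated scheme gives
\[
W[V^{n_1}]=\big(1,F^{n_1-n_b}(k_{n_b},z_{n_b})\big)+O\big(\Delta^{1/3}\Lambda^{12\delta N}\big).
\]
The remainder tends to zero by the choice of $\delta$. The first term tends to $w^*$ by Proposition \ref{cycle}. \qed
\end{proof}

\section{Some wrong limits}\label{limits}

\subsection{The heat equation}

The exact solution for $\Sigma=\{\sigma\}$ and $\beta=0$ is $H_{\sigma^2t}g$. We say that the scheme \emph{converges with coefficient $\kappa$} if, for every $T$, there is $C$ such that
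\begin{equation}\label{conv}
|U^n(x)-H_{\kappa nh}\,g(x)|\le C\,\Delta x\,|\log\Delta x|\ g'(x)
\end{equation}
at all nodes, for $nh\le T$ and $\Delta x$ small enough.

\begin{theorem}\label{heat}
Let $h=\Delta x^2/4$, $\beta=0$ and $\Sigma=\{\sigma\}$. For $a<1/2$, there are $\eps_0>0$ and a continuous function $\kappa$ on $[1-\eps_0,1+\eps_0]$, with $0<\kappa(\sigma)<\sigma^2$ and $\kappa(1)$ given by \reff{kappa}, such that (i) and (ii) hold for $|\sigma-1|\le\eps_0$.

(i) If $g\in\cA_6$ and $\inf|g^{(5)}|/g'>0$, the scheme converges with coefficient $\kappa(\sigma)$.

(ii) Every sequence $\Delta x\to0$ has a subsequence along which the scheme converges with coefficient $\kappa(\sigma)$, for some bounded Lipschitz $g\in\cA_4$.

(iii) If instead $a\ge1/2$ and $\sigma=1$, the scheme converges with coefficient $1$ for every $g\in\cA_4$.
\end{theorem}

\begin{proof}
(i) By Taylor's formula and \reff{weight}, expansion \reff{data} holds on $J=\R$ with $p=g'(x_0)$, $\alpha_j=g^{(j)}(x_0)/(j!\,p)$ and $\alpha=0$. Proposition \ref{onset} and the local maximum principle give
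\begin{equation}\label{start}
W[U^{n_1}]=\Delta g'\,(w^*+o(1)),\qquad U^n=g+O(\Delta\ell g')\ \mbox{ for }n\le n_1 .
\end{equation}
By Proposition \ref{symbol}, Lemma \ref{fourier} of the appendix applies to both actions of $\cG$. For the action on $W$, the fixed vector is $w^*$, and we obtain
\[
W[\cG^nU^{n_1}]=\Delta\,(H_{2\kappa nh}\,g')\,w^*+o(\Delta g'),\qquad 2nh\le T .
\]
By \reff{weight}, $H_{2\kappa nh}g'$ is at least $g'/C$, and it varies by a factor $1+O(\Delta)$ between neighbouring cells. The condition of Proposition \ref{cycle} thus holds everywhere and at all these times. By induction, $U^{n_1+2n}=\cG^nU^{n_1}$.

For the action on nodal values, the fixed vector is $(1,1,1)$. The lemma and \reff{start} give
\[
U^{n_1+2n}=H_{2\kappa nh}\,g+O(\Delta\ell g').
\]
The time shift $n_1h$ is absorbed in the remainder. The intermediate steps are covered by the local maximum principle.

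(ii) Extract a subsequence $\Delta_i$, with $\Delta_1$ small and $\ell_i=\log(1/\Delta_i)\ge\Delta_{i-1}^{-2}$. Set
\[
g=g_0+\sum_{i\ge1}g_i,\qquad g_0=\tanh,\qquad g_i(x)=\Delta_i^5\,\ell_i\,g_0'(x)\sin(\pi x/\Delta_i).
\]
For $i\ge1$ and $0\le j\le6$ we have $|g_i^{(j)}|\le C\Delta_i^{5-j}\ell_i\,g_0'$. So $g$ is bounded, $g'$ is comparable to $g_0'$, and $g\in\cA_4$.

On the mesh $\Delta_i$, we apply Taylor's formula to $g_0+\dots+g_{i-1}$ and take for $p$ its derivative at $x_0$. Then $p=g'(x_0)(1+o(1))$, the coefficients $\alpha_j$ are $O(\ell_{i-1})=o(\ell_i)$, and the sixth derivative is $O(\ell_ig_0')$. The terms after $g_i$ add up to $O(\Delta_i^6g_0')$.

At the nodes, $\sin(\pi x/\Delta_i)=-\sin(\pi a)\psi$. Hence \reff{data} holds with $\alpha=-\ell_i\sin(\pi a)g_0'(x_0)/p$. For large $i$, $\Gamma$ is negative and of order $\ell_i$. We obtain \reff{start}, and the rest of the proof of (i) only uses $g\in\cA_4$.

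(iii) By Proposition \ref{spectrum}, $\|M(\xi)\|\le1$. Since $M$ and $M'$ are Hermitian, the numerical radius of $M(\xi+i\xi')$ is at most $1+C\xi'^2$ for small real $\xi'$. By Berger's power inequality \cite{P}, a matrix with numerical radius $R$ has an $n$-th power of norm at most $2R^n$. So $M(\xi+i\xi')^n$ is bounded for $|\xi'|\le(K+1)\Delta$ and $nh\le T$, where $K$ is the constant in \reff{weight}.

The same bound holds for the nodal symbol. Away from $\xi=0$ this follows from the similarity. Near $\xi=0$ it follows because the eigenvalues $1,-\phi,-\rho$ are simple. Parseval's identity and the Cauchy-Schwarz inequality now show that the kernel of $\cL_1^n$, weighted by $e^{K\Delta|\bar y|}$, has $\ell^1$ norm $O(\Delta^{-1/2})$.

The samples of $H_tg$ have a one step error $O(\Delta^4g')$. Summing over $O(\Delta^{-2})$ steps gives $\cL_1^ng=H_{nh}g+O(\Delta^{3/2}g')$. By \reff{weight}, the interpolant of this function is increasing. So the truncation never acts, and $U^n=\cL_1^ng$. \qed
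\end{proof}

\begin{remark}
Changing $\sigma$ amounts to changing $h/\Delta x^2$. For $u_t=\frac12u_{xx}$, the wrong limit therefore occurs on an interval of mesh ratios around $1/4$. For the Legendre nodes, $h=\Delta x^2/4$ and $g=e^x$, the exact solution is $e^{x+t/2}$, while the limit is $e^{x+\kappa t/2}$ with $\kappa/2\approx0.2826$.
\end{remark}

\subsection{A control problem}

When the volatility is controlled, the cycle moves by an amount of order $\Delta x$ at each double step. An error of order one then builds up before distant parts of the datum have any influence, and no global condition on the derivatives of $g$ of order two or more is needed.

\begin{theorem}\label{control}
Let $a<1/2$, $h=\Delta x^2/4$, $\beta=0$ and $\Sigma=[1+\eps_1,1+\eps_2]$ with $0<\eps_1<\eps_2\le\eps_0$. For every non constant bounded Lipschitz $g\in C^6(\R)$ and every $T>0$, the viscosity solution $u$ of \reff{hjb} satisfies
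\[
\liminf_{\Delta x\to0}\ \sup_{nh\le T}\ \sup_{x\ \mathrm{node}}\big(U^n(x)-u(nh,x)\big)>0 .
\]
\end{theorem}

\begin{proof}
Since $g$ is not a polynomial, there is an interval where $g^{(5)}$ does not vanish. By Rolle's theorem, $g'$ and $g''$ have finitely many zeros in it. We can thus choose a compact interval $J$, of centre $x_*$, on which none of $g',g'',g^{(5)}$ vanishes. After a reflection $x\mapsto-x$, we may assume $p_*=g'(x_*)>0$. Given a small $r>0$, we shrink $J$ so that $|g'-p_*|\le rp_*$ on $J$.

Proposition \ref{onset} gives $|W[U^{n_1}]-p_*\Delta w^*|\le Crp_*\Delta$ on the cells centred in $J$. The constant sequence $w^*$ is fixed by $\cG$, whose powers are bounded by Lemma \ref{fourier} (i). Information travels by at most one cell per step. For small $r$, Proposition \ref{cycle} and induction therefore give
\[
|W[U^{n_1+2n}]-p_*\Delta w^*|\le C'rp_*\Delta
\]
on the cells whose centre is at distance more than $4n\Delta$ from $\R\setminus J$. The constant $C'$ depends neither on $n$ nor on $r$.

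The change of a nodal value under $\cG$ is a linear function of the nearby values of $W$. Near $x_*$, each of the first $\lfloor|J|/(16\Delta)\rfloor$ double steps after $n_1$ thus raises the nodal values by $p_*\Delta(v+O(r))\ge p_*\Delta v/2$. At their end, $U^n\ge g+p_*v|J|/32-o(1)$ at a node next to $x_*$. The elapsed time is $O(\Delta)$, and $u$ is continuous up to $t=0$ \cite[Proposition 2.1]{DJ}. So $u=g+o(1)$ at that point. \qed
\end{proof}

\subsection{The term $\Delta x/h$ for linear equations}

We finally leave the relation $h=\Delta x^2/4$. If the mode $\psi$ is present in the datum with a large enough amplitude of order $\Delta x$, the interior values no longer depend on the drift.

\begin{theorem}\label{lower}
Let $a<1/2$. There are $c,C,h_0>0$ with the following property. For $h\le h_0$ and $\Delta x\le\sqrt h$, one can find constants $\sigma\in[1,2]$ and $|\beta|\le1$, and a smooth $g$ with $|g|+|g'|\le C$, such that for $\Sigma=\{\sigma\}$
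\[
\sup_{nh\le1}\ \sup_{x\ \mathrm{node}}|U^n(x)-u(nh,x)|\ge c\min(1,\Delta x/h).
\]
\end{theorem}

\begin{proof}
Since $2\Delta\le\sqrt h$, there is an odd integer $r$ with $\sigma=r\Delta/\sqrt h\in[1,2]$. Set $\beta_0=\bar\eps\min(1,\Delta/h)$, where $\bar\eps\le1/4$ will be chosen, and take $\beta=\pm\beta_0$. In units of $\Delta$, the feet are displaced by $\eps\pm r$, with $|\eps|\le\bar\eps$.

In the cell $j$, let $L_j,R_j$ be the left and right interior values and $E_j$ the right end value. Set $S_j=(R_j+L_j)/2$ and $Y_j=(R_j-L_j)/2$. With $q(\zeta)=\nu(\zeta^2-a^2)(1+\zeta)/2$, we have
\begin{equation}\label{lock}
IU=S_j+Y_j\psi(\zeta)+(E_j-S_j)q(\zeta)+(E_{j-1}-S_j)q(-\zeta).
\end{equation}
Let $X$ be the supremum over $j$ of $|E_j-S_j|$ and $|E_{j-1}-S_j|$. Put $C_1=1+4\gamma^{-1}\max_{[-1,1]}|q|$ and $C_2=4C_1+2$. Since $\psi(b)=1+\gamma$ and $2|q(0)|<1/3$, we can fix $\bar\eps<a$ so that, for $|\eps|\le\bar\eps$,
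\[
\psi(b+\eps)\ge1+\gamma/2,\qquad|q(\eps)|+|q(-\eps)|\le1/2,\qquad(C_2+2)|\psi(\eps)|\le1 .
\]

Suppose that $|Y_j|\ge C_1X$ for all $j$. Then $L_j$ and $R_j$ are the extreme values of the cell. By \reff{lock}, $\hat IU$ equals $R_j$ at $\zeta=b+\eps$ and $L_j$ at $\zeta=-b+\eps$. With $i$ running over the two indices $j+(1\pm r)/2$, one step reads
\begin{equation}\label{LR}
R_j'=\tfrac12\sum_iL_i,\qquad L_j'=\tfrac12\sum_iR_{i-1}.
\end{equation}

Take $g(x)=\sin x+C_2\Delta\sin(\pi x/\Delta)/\sin(\pi a)$. Initially $X\le\Delta$ and $|Y_j+C_2\Delta|\le\Delta$, and the increments of the sequences $L$ and $R$ are at most $2\Delta$. The last bound is preserved by \reff{LR}. Two steps of \reff{LR} apply the same average to $L$ and to $R$, hence to $Y$. One step gives $|Y_j'+\frac12\sum_iY_i|\le\Delta$. As long as \reff{LR} holds, we thus have $\big||Y_j|-C_2\Delta\big|\le2\Delta$.

The new value $E_j'$ is the mean of the reconstructed values at $\zeta=\eps$ in the two cells $i$. The truncation can only bring these values closer to $S_i$. By \reff{LR}, $\frac12\sum_iS_i$ is within $\Delta$ of both $S_j'$ and $S_{j+1}'$. So \reff{lock} gives $X'\le X/2+2\Delta$. By induction, $X\le4\Delta$ and $|Y_j|\ge4C_1\Delta$ at all times, and \reff{LR} always holds.

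The interior values are therefore the same for the two drifts $\pm\beta_0$. The exact solutions are $(H_{\sigma^2t}g)(x\pm\beta_0t)$. For $t\in[1/2,1]$, $|x|\le1/2$ and small $h_0$,
\[
\partial_xH_{\sigma^2t}g=e^{-\sigma^2t/2}\cos x+o(1)\ge1/10 .
\]
At an interior node next to $0$, the two exact solutions differ by at least $\beta_0/10$. One of the two errors is then at least $\beta_0/20$. \qed
\end{proof}

\begin{remark}
For $a<1/2$ and $h^{5/4}\le\Delta x\le h$, Theorem \ref{lower} and \reff{warin} show that the worst case error has exactly the order $\Delta x/h$. Restricting to linear uniformly parabolic equations with constant coefficients does not improve it.
\end{remark}

\begin{remark}
The proofs concern cubic cells with truncation tolerance zero. They do not cover quadratic cells, splines, or Chebyshev cells at other mesh ratios. For the heat equation with a bounded smooth datum, $g^{(5)}$ changes sign, so neighbouring regions may enter the cycle with opposite parities. We have not identified the limit in that case.
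\end{remark}

\section{Appendix}

\subsection{Some results on difference operators}

The following estimates are of the type introduced by Thom\'ee \cite{T} and Widlund \cite{Wi}. We include a proof because we need the weight $g'$. Functions of $x$ are sampled at the cell centres.

\begin{lemma}\label{fourier}
Let $G$ be a real translation invariant operator with a finite stencil, acting on sequences of vectors indexed by cells. Suppose that the eigenvalues of its symbol lie in the open unit disc, except for a simple eigenvalue $1$ at $\xi=0$. Suppose that this eigenvalue has the eigenvector $w$ and satisfies \reff{branch}.

(i) The powers of $G$ are uniformly bounded in the maximum norm.

(ii) Let $\mu=0$ and $g\in\cA_4$. For small $\Delta$ and $n\Delta^2\le T$, the powers $G^n$ are uniformly bounded in the norm $\sup|\cdot|/g'$. For $f=g$ and for $f=g'$,
\[
G^n(fw)=(H_{2\kappa n\Delta^2}f)\,w+O(\Delta g').
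\]
\end{lemma}

\begin{proof}
We evaluate the symbol at $\xi+i\xi'$, with $\xi'=0$ in case (i) and $\xi'=\pm K\Delta$ in case (ii). In both cases $\mu\xi'=0$ and $n\xi'^2\le C$.

Away from $\xi=0$, the $n$-th power of the symbol and its derivative decay exponentially in $n$. Near $\xi=0$, up to a term with the same decay, this power is $\lambda^n$ times an analytic projector, and $|\lambda|\le\exp(-c\xi^2+C\xi'^2)$. Hence, for $n\ge1$,
\[
\|G^n\|\le Ce^{-cn\xi^2},\qquad\|(\partial_\xi-i\mu n)G^n\|\le C(\sqrt n+n|\xi|)e^{-cn\xi^2}.
\]
Write $G(\xi)^n=\sum_{j\in2\mathbf Z}G^n_je^{ij\xi}$. Parseval's identity gives
\[
\sum_j\Big(1+\frac{(j-\mu n)^2}n\Big)\|G_j^n\|^2e^{-2j\xi'}\le Cn^{-1/2}.
\]
The sum over $j$ of $(1+(j-\mu n)^2/n)^{-1}$ is $O(\sqrt n)$. By the Cauchy-Schwarz inequality, $\sum_j\|G^n_j\|e^{-j\xi'}\le C$. With \reff{weight}, this proves both stability claims.

For the last claim, expand an analytic eigenvector as $w+i\xi w_1-\xi^2w_2+O(\xi^3)$. Set $f_n=H_{2\kappa n\Delta^2}f$ and
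\[
Z_n=f_nw+\Delta f_n'w_1+\Delta^2f_n''w_2 .
\]
The first three derivatives of $f_n$ are $O(g')$. Taylor's formula and the eigenvalue equation up to order two give $GZ_n=Z_n+\kappa\Delta^2f_n''w+O(\Delta^3g')$. Taylor's formula in $f_{n+1}=H_{2\kappa\Delta^2}f_n$ gives the same expression for $Z_{n+1}$. We sum these $O(\Delta^{-2})$ errors with the stability bound, and use $Z_n-f_nw=O(\Delta g')$. \qed
\end{proof}

\end{document}
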